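# The Oracle Complexity of Solving Vector Equilibrium Problems for All Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The set-valued gap function of a vector equilibrium problem measures the error of a point under every weighting of the criteria. We determine how many first-order oracle calls are needed to produce, for all weights, points with gap at most $\varepsilon$. We fix $m\ge2$ criteria and an ordering cone, and consider monotone convex problems with bounded data in Euclidean spaces of arbitrary dimension. The exact order is $\varepsilon^{-m}$ for smooth problems and $\varepsilon^{-(m+1)}$ for nonsmooth concave-convex ones. For convex vector optimization the corresponding orders are $\varepsilon^{-m/2}$ and $\varepsilon^{-(m+3)/2}$. The lower bounds hold for randomized methods. The main tool is a direct sum theorem for linear systems with many right-hand sides.

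**Key words:** Vector equilibrium problems; Set-valued gap functions; Oracle complexity; Direct sum theorems; Convex vector optimization

## 1 Introduction

Tanino [19] based a conjugate duality theory for vector optimization on the weak supremum. Altangerel, Boţ and Wanka [1] used it to obtain variational principles for vector equilibrium problems, and Altangerel and Wanka [2] derived from it set-valued gap functions of Fenchel, Lagrange and Fenchel-Lagrange type. Such functions are meant to turn an equilibrium problem into a minimization problem. A convex problem with $m$ criteria has a whole family of solutions, indexed by an $(m-1)$-dimensional set of weights, and the set-valued gap records the error for all weights at once. We ask what it costs to make each of these errors small.

For one criterion the answer is known (see [7], [13], [14], [17], [20]), and it has recently been extended to higher-order oracles [21]. For convex vector optimization, approximate solutions covering all weights were studied by Löhne, Rudloff and Ulus [12]. The estimates known to us count points or scalar subproblems. Their number is governed by the exponent $(m-1)/2$ from the approximation of convex bodies [6], [9] (see [3] and [11]). This does not determine the total work, since one evaluation of the data gives information about all subproblems.

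In this paper we find the order of the total number of oracle calls. The ordering cone is fixed, the problems are monotone and convex with bounded data, and the dimension of the variable is unrestricted.

| | smooth | nonsmooth |
|---|---|---|
| vector equilibrium | $\varepsilon^{-m}$ | $\varepsilon^{-(m+1)}$ (concave-convex bifunctions) |
| vector optimization | $\varepsilon^{-m/2}$ | $\varepsilon^{-(m+3)/2}$ |

Each order is attained by solving suitable scalar problems independently. Hence warm starts, continuation, recycling of subspaces and randomization cannot improve the worst-case order. For smooth strongly monotone problems, the exponents $m$ and $m/2$ also govern the approximation of the solution set to a fixed small Hausdorff distance.

The difficulty lies in the lower bounds, because sharing work can be very effective. For instance, all shifts of a linear system are solved from a single Krylov space [10]. We prove that, in the worst case, $M$ right-hand sides cost $M$ times as much as one, up to a constant factor. We then construct problems in which the weight selects the right-hand side. The closest direct sum result known to us concerns the computation of several eigenvectors [18]. Randomized lower bounds for a single system were proved in [5].

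Section 2 fixes the model and collects auxiliary facts. Section 3 contains the direct sum results and the selection device. The complexity theorems are stated and proved in Section 4.

## 2 Mathematical preliminaries

Let $m\ge2$ and $d=m-1$. Let $Y=\mathbb R^m$ be ordered by a pointed closed convex cone $C$, and fix $c^0\in\operatorname{int}C$. We write $y\le y'$ for $y'-y\in C$ and $y<y'$ for $y'-y\in\operatorname{int}C$. The set of weights
$$\Xi=\{\xi\in C^*\mid\langle\xi,c^0\rangle=1\}$$
is compact, convex and $d$-dimensional, and $y\ge0$ if and only if $\langle\xi,y\rangle\ge0$ for all $\xi\in\Xi$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $C$ and $c^0$. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_K$ is the projection onto $K$.

An *instance* consists of a Euclidean space $X$, a nonempty compact convex subset $K$ of its unit ball, a bifunction $f:K\times K\to Y$ and a map $F:K\to\mathcal L(X,Y)$. Put $f_\xi=\langle\xi,f\rangle$ and $F_\xi(x)=F(x)^T\xi$. We assume that $f(x,\cdot)$ is continuous and $C$-convex and that, for $x,y\in K$ and $\xi\in\Xi$,
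$$f(x,x)=0,\quad f(x,y)+f(y,x)\le0,\quad f(x,y)\ge F(x)(y-x),\quad\|F_\xi(x)\|\le1.\tag{2.1}$$
Then every $F_\xi$ is monotone. Since $\Xi$ spans $Y$, also $\|F(x)\|\lesssim1$. The vector equilibrium problem asks for $x\in K$ with
$$(VEP)\qquad f(x,y)\not<0\quad\text{for all }y\in K.$$
Its solution set is denoted by $S$.

The weak supremum $\operatorname{WSup}G$ of a nonempty compact set $G\subseteq Y$ consists of the points $\hat y$ such that no point of $G$ is $>\hat y$, while every $y<\hat y$ is $<$ some point of $G$. We put
$$\gamma(x)=\operatorname{WSup}\{-f(x,y)\mid y\in K\},\qquad g_\xi(x)=\max_{y\in K}\,[-f_\xi(x,y)]\ge0.$$
The set $\gamma(x)$ is the term of the Fenchel gap function in [2] that belongs to the zero operator. The next statement is the usual scalarization.

**Proposition 2.1** *For $x\in K$ and $\xi\in\Xi$ one has $g_\xi(x)=\max\{\langle\xi,z\rangle\mid z\in\gamma(x)\}$. Moreover, $x\in S$ if and only if $g_\xi(x)=0$ for some $\xi\in\Xi$.*

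**Proof:** Let $G=-f(x,K)$. Then $\gamma(x)\subseteq\operatorname{cl}(G-C)$, and every maximizer of $\xi$ on $G$ belongs to $\gamma(x)$. This proves the formula. If $x\in S$, separating the convex set $f(x,K)+C$ from $-\operatorname{int}C$ gives a weight with $g_\xi(x)=0$. The converse is immediate. □

**Definition 2.1** *A map $\hat x:\Xi\to K$ is a complete $\varepsilon$-solution if $g_\xi(\hat x(\xi))\le\varepsilon$ for all $\xi\in\Xi$.*

We consider four classes of instances.

- $\mathcal E_1$: every $F_\xi$ is $1$-Lipschitz.
- $\mathcal E_0$: every $f(\cdot,y)$ is $C$-concave.
- $\mathcal O_0$: $f(x,y)=h(y)-h(x)$ for a map $h:K\to Y$.
- $\mathcal O_1=\mathcal O_0\cap\mathcal E_1$.

An oracle call at $x\in K$ returns $F(x)$. In the classes $\mathcal O_0$ and $\mathcal O_1$ it also returns $h(x)$. A *method* knows $X$ and $K$ and chooses its calls adaptively and measurably, possibly at random. All other computations are free.

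**Definition 2.2** *For a class $\mathcal P$, let $N(\mathcal P,\varepsilon)$ be the least $N$ such that some method, using at most $N$ calls, returns a complete $\varepsilon$-solution with probability at least $1/2$ on every instance in $\mathcal P$, in every dimension.*

We need three known scalar rates.

**Proposition 2.2** *Let $P:K\to X$.*

*(i) (cf. [14]) If $\|P(x)\|\le1$ on $K$, the projected subgradient method produces $x_1,\dots,x_N\in K$ with $\frac1N\sum_s\langle P(x_s),x_s-y\rangle\le2/\sqrt N$ for all $y\in K$.*

*(ii) (cf. [15]) If $P$ is an $L$-Lipschitz selection of subgradients of a convex function $\Psi:K\to\mathbb R$, then $N$ evaluations of $P$ give $x\in K$ with $\Psi(x)-\min_K\Psi\lesssim L/N^2$.*

*(iii) If $P$ is monotone and $1$-Lipschitz, then $2N$ evaluations of $P$ give $x\in K$ with $\langle P(x),x-y\rangle\le1/(2N)$ for all $y\in K$.*

**Proof:** The order in (iii) is known from [7] and [20]. We include a proof, modelled on the excessive gap technique [16], which evaluates $P$ only on $K$. Put
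$$\Gamma_s(x)=\max_{y\in K}\Big\{s\langle P(x),x-y\rangle-\tfrac12\|y\|^2\Big\}.$$
Starting from any $x_0\in K$, define
$$y_s=\Pi_K(-sP(x_s)),\quad\tilde x=\frac{sx_s+y_s}{s+1},\quad\tilde y=\Pi_K(-(s+1)P(\tilde x)),\quad x_{s+1}=\frac{sx_s+\tilde y}{s+1}.$$
The points $y_s$ and $\tilde y$ maximize the strongly concave functions defining $\Gamma_s(x_s)$ and $\Gamma_{s+1}(\tilde x)$. Using monotonicity in the first line below and the Lipschitz bound in the second, we get for $y\in K$
$$s\langle P(x_{s+1}),x_s-\tilde y\rangle\le s\langle P(x_s),x_s-\tilde y\rangle\le\Gamma_s(x_s)+\tfrac12\|\tilde y\|^2-\tfrac12\|\tilde y-y_s\|^2,$$
$$(s+1)\langle P(x_{s+1}),\tilde y-y\rangle\le\tfrac12\|y\|^2-\tfrac12\|\tilde y\|^2-\tfrac12\|\tilde y-y\|^2+\|\tilde y-y_s\|\,\|\tilde y-y\|.$$
The left-hand sides add up to $(s+1)\langle P(x_{s+1}),x_{s+1}-y\rangle$. Hence $\Gamma_{s+1}(x_{s+1})\le\Gamma_s(x_s)$. Therefore $\Gamma_N(x_N)\le\Gamma_0(x_0)\le0$, which gives (iii). □

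We also need an inequality of Nikolskii type with a small exponent.

**Proposition 2.3** *If $G$ is a complex polynomial of degree at most $n$, where $n\ge1$, and $\beta>0$, then*
$$\max_{|z|=1}|G(z)|^\beta\le6(1+n\beta)\,\frac1{2\pi}\int_0^{2\pi}|G(e^{\mathrm i\theta})|^\beta\,d\theta.$$

**Proof:** Let $I$ be the mean on the right and $\varrho=n\beta/(1+n\beta)$. As $|G|^\beta$ is subharmonic, it is at most $\frac{1+\varrho}{1-\varrho}I\le2(1+n\beta)I$ on the circle $|z|=\varrho$. The maximum principle for $z^{-n}G(z)$ on $|z|\ge\varrho$ shows that passing to the unit circle costs at most the factor $\varrho^{-n\beta}<3$. □

## 3 Solving many scalar problems at once

### 3.1 Linear systems with many right-hand sides

The first lemma is a degree bound of the kind used in realization theory.

**Lemma 3.1** *Let $V_0\subset\mathbb R[\lambda]^M$ be the space of constant vectors. For $s=1,\dots,N$ let $V_s=V_{s-1}+\mathbb R\,\lambda w_s$, where $w_s\in V_{s-1}$. If the columns of an $M\times M$ matrix $P(\lambda)$ belong to $V_N$, and $U_1,U_2$ are constant $M\times r$ matrices, then $\det(U_1^TP(\lambda)U_2)$ has degree at most $N$.*

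**Proof:** The matrix $W=(w_1,\dots,w_N)$ satisfies $W=G+\lambda WT$, where $G$ and $T$ are constant and $T$ is strictly upper triangular. Also $P=P_0+\lambda WP_1$ with constant $P_0,P_1$. Thus $P=P_0+\lambda G(I-\lambda T)^{-1}P_1$. Since $\det(I-\lambda T)=1$, Schur's formula gives
$$\det(U_1^TPU_2)=\det\begin{pmatrix}I-\lambda T&-\lambda P_1U_2\\U_1^TG&U_1^TP_0U_2\end{pmatrix}.$$
The first $N$ rows are affine in $\lambda$, and the others are constant. □

**Theorem 3.1** *(Direct sum theorem) Let $k,M,N,R$ be positive integers. There exist a Euclidean space $Z$, orthonormal vectors $b_1,\dots,b_M\in Z$ and a random symmetric operator $A$ on $Z$, with $\|A\|\le1$, that have the following properties. Put*
$$v_j=\sqrt k\,(I+k^2A^2)^{-1}b_j.$$

*(i) There is a nonrandom $\tau\in(0,\pi/k]$ with $\langle b_i,(I+k^2A^2)^{-1}b_j\rangle=\tau\delta_{ij}$. In particular, $\|v_j\|^2\le\pi$.*

*(ii) Suppose a randomized algorithm applies $A$ to at most $N$ adaptively chosen vectors and returns at most $R$ vectors. Suppose that, with probability at least $1/2$, each $v_j$ lies within $1/16$ of a returned vector. Then*
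$$k\le768\,(1+8N/M).$$

**Proof:** Let $p=4kM$ and $q=8Mp(N+R)$. We call *nodes* the zeros $\pm\lambda_i$ of the Chebyshev polynomial of degree $p$, where
$$\lambda_i=\sin\frac{(2i-1)\pi}{2p}\in\Big[\frac ip,\frac{4i}p\Big],\qquad1\le i\le p/2.$$
For functions on the nodes we use the norm $\|v\|^2=\frac1p\sum_\lambda\|v(\lambda)\|^2$. Let $Z$ be the space of $\mathbb R^q$-valued functions on the nodes. Let $b_j$ be the constant function equal to the unit vector $e_j$, and let $\Lambda$ be multiplication by $\lambda$. Set $A=Q^T\Lambda Q$, where $Q$ is Haar distributed in the group of orthogonal operators fixing $b_1,\dots,b_M$.

(i) The stated identity holds with
$$\tau=\frac2p\sum_{i=1}^{p/2}\frac1{1+k^2\lambda_i^2}\le\frac2p\int_0^\infty\frac{ds}{1+k^2s^2/p^2}=\frac\pi k.$$
Since $I+k^2A^2\succeq I$, we get $\|v_j\|^2\le k\tau\le\pi$.

(ii) We may assume $N<p$, since otherwise the assertion is obvious. Note that $Qv_j=\varphi e_j$, where $\varphi(\lambda)=\sqrt k/(1+k^2\lambda^2)$.

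*a. Reduction to polynomials.* We reveal $Q$ gradually, as is usual in such arguments (cf. [5], [8], [18]). Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{N+R}$ in $Z$. At each stage $Q$ is known on a subspace $\mathcal D$, which is initially the span of the $b_j$. Given the past, its restriction to $\mathcal D^\perp$ is a uniformly distributed isometry onto $(Q\mathcal D)^\perp$.

If the query $x_s$ is not in $\mathcal D$, we send its normalized component in $\mathcal D^\perp$ to the normalized projection of $\zeta_s$ onto $(Q\mathcal D)^\perp$, and enlarge $\mathcal D$. If then $\Lambda Qx_s\notin Q\mathcal D$, we reveal its preimage in the same way, using further independent randomness. This determines $Ax_s$. At the end we reveal the images of the returned vectors by means of $\zeta_{N+1},\dots,\zeta_{N+R}$ and complete $Q$ at random. The resulting $Q$ has the prescribed distribution. At every stage, $Q\mathcal D$ is contained in the span of the $b_j$, the $\zeta_i$ and the vectors $\Lambda Qx_s$ formed so far.

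Let $E\subseteq\mathbb R^q$ be spanned by all values $\zeta_i(\lambda)$, and let $\iota:\mathbb R^M\to\mathbb R^q$ be the coordinate inclusion. The distribution of $E$ is rotation invariant and $\dim E\le p(N+R)$. So the expectation of $\|\Pi_E\iota\|_F^2$ is at most $1/8$, and $\|\Pi_E\iota\|^2\le1/2$ with probability at least $3/4$. Fix an outcome in which this holds and the algorithm succeeds.

With $\iota'=(I-\Pi_E)\iota$, the map $\Omega=(\iota'^T\iota')^{-1}\iota'^T$ satisfies
$$\Omega\iota=I,\qquad\Omega E=\{0\},\qquad\|\Omega\|\le2.$$
Apply $\Omega$ pointwise to functions on the nodes. It annihilates every $\zeta_i$ and commutes with multiplication by $\lambda$. Identify polynomials of degree less than $p$ with their restrictions to the nodes. By induction, the vectors $w_s=\Omega Qx_s$ generate spaces $V_s$ as in Lemma 3.1, and $\Omega Q$ maps the returned vectors into $V_N$. Consequently there is a matrix $P$ with columns $P_j\in V_N$ such that
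$$\|P_j-\varphi e_j\|\le\tfrac18,\qquad\|P_j\|\le\sqrt\pi+\tfrac18<2.$$

*b. A large minor.* We have $\sum_\lambda\|P(\lambda)-\varphi(\lambda)I\|_F^2\le pM/64$. At the $2M$ nodes $\pm\lambda_1,\dots,\pm\lambda_M$ one has $\varphi\ge\sqrt k/2$. One of these nodes, say $\lambda^*$, satisfies
$$\|P(\lambda^*)-\varphi(\lambda^*)I\|_F^2\le kM/32.$$
Evaluate this squared norm in an orthonormal basis of right singular vectors of $P(\lambda^*)$. Each singular value below $\sqrt k/4$ contributes at least $k/16$. Hence the number $r$ of the remaining singular values is at least $M/2$. Let the columns of $U_1$ and $U_2$ be the corresponding left and right singular vectors, and put $\Delta=\det(U_1^TPU_2)$. Then
$$|\Delta(\lambda^*)|^{2/r}\ge k/16.$$

*c. The degree of the minor.* The inequality of the arithmetic and geometric means gives $|\Delta(\lambda)|^{2/r}\le\|P(\lambda)\|_F^2/r$. The Gauss-Chebyshev quadrature is exact for $\|P\|_F^2$, whose degree is at most $2N<2p$. Therefore
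$$\frac1{2\pi}\int_0^{2\pi}|\Delta(\cos\theta)|^{2/r}d\theta\le\frac1r\sum_j\|P_j\|^2\le8.$$
By Lemma 3.1, $z^N\Delta\big((z+z^{-1})/2\big)$ is a polynomial of degree at most $2N$. Proposition 2.3 with $\beta=2/r$ yields
$$k/16\le48(1+4N/r)\le48(1+8N/M).\qquad\square$$

**Remark 3.1** The operator $I+k^2A^2$ has condition number at most $1+k^2$. The Chebyshev iteration therefore finds each $v_j$ to the required accuracy with $O(k)$ products, so the order $Mk$ is exact.

### 3.2 Maxima of affine functions

In the nonsmooth cases we use the sign guessing argument of [14] and [4].

**Lemma 3.2** *Let $n\ge2$ and let $\sigma\in\{\pm1\}^n$ be uniformly distributed. For a query $(c,v)\in\mathbb R^n\times\mathbb R^n$, order the indices by decreasing $c_i+|v_i|$, breaking ties by index. The answer is $(i,\sigma_i)$, where $i$ is the first index in this order that maximizes $c_i+\sigma_iv_i$. An algorithm that finds $\sigma$ with probability at least $1/2$ from $N$ queries has $N\ge(n-1)/8$.*

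**Proof:** To answer a query, inspect the signs in the given order until $\sigma_iv_i=|v_i|$ or the list ends. Later indices cannot give a larger value, so the answer is then determined. Each sign not seen before stops the inspection with conditional probability at least $1/2$. Thus the expected number of signs ever inspected is at most $2N$, and the others remain uniformly distributed. By Markov's inequality, the probability of success is at most $2N/(n-1)+1/4$. □

### 3.3 Selecting a right-hand side by a parameter

The next lemma produces about $k^d$ orthogonal vectors from one linear system. The system depends affinely on $d$ parameters and has condition number of order at most $k$.

**Lemma 3.3** *For every integer $k\ge m$ there exist a Euclidean space $U$, points $t^1,\dots,t^M\in[0,1]^d$ with $M\gtrsim k^d$, invertible operators $B_t=B^0+\sum_{i=1}^dt_iB^i$ on $U$ $(t\in\mathbb R^d)$, a vector $a\in U$ and a linear map $O:U\to\mathbb R^M$ such that*

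*(i) $\|B^i\|\le2$ for $0\le i\le d$, $\|a\|\le1$ and $\|O\|\le1$;*

*(ii) $\|B_t^{-1}\|\le k$ and $\|OB_t^{-1}\|\le\sqrt k$ for all $t$;*

*(iii) the vectors $u^j=B_{t^j}^{-1}a$ satisfy $\|u^j\|=1$ and $Ou^j=e_j/\sqrt k$.*

**Proof:** Let $\nu=\lfloor(k-1)/d\rfloor$ and $\mathcal I=\{1,\dots,\nu\}^d$. Let $U=(\mathbb C^{\mathcal I})^k$, regarded as a real space. Assign distinct indices $l\in\{2,\dots,k\}$ to the pairs $(i,s)$ with $1\le i\le d$ and $1\le s\le\nu$. For such an $l$, let $D_l(t)$ be the diagonal matrix whose entry at $\alpha\in\mathcal I$ is $t_i$ if $\alpha_i\ge s$ and $0$ otherwise. Put $D_l(t)=0$ for the other indices. Define
$$(B_tu)_1=u_1,\qquad(B_tu)_l=(I-\mathrm iD_l(t))u_l-(I+\mathrm iD_l(t))u_{l-1}\quad(2\le l\le k).$$
Clearly $\|B^i\|\le2$.

The matrix $(I-\mathrm iD_l)^{-1}(I+\mathrm iD_l)$ is unitary, and $\|(I-\mathrm iD_l)^{-1}\|\le1$. Hence $B_tu=r$ implies
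$$\|u_l\|\le\|r_1\|+\dots+\|r_l\|\le\sqrt k\,\|r\|,\qquad1\le l\le k.\tag{3.1}$$

Let $a=(a_1,0,\dots,0)$, where all entries of $a_1$ equal $(k\nu^d)^{-1/2}$. Every block of $u=B_t^{-1}a$ then has norm $k^{-1/2}$, and
$$u_k(\alpha)=(k\nu^d)^{-1/2}\prod_{i=1}^d\Big(\frac{1+\mathrm it_i}{1-\mathrm it_i}\Big)^{\alpha_i}.$$
Let the $t^j$ be the points with coordinates $\tan(\pi n_i/\nu)$, where the $n_i$ are integers in $[0,\nu/4]$. There are at least $(\nu/4)^d\gtrsim k^d$ of them. At these points the quotients above equal $\exp(2\pi\mathrm in_i/\nu)$, so the vectors $\sqrt k\,u_k^j$ are orthonormal. Put $(Ou)_j=\operatorname{Re}\langle u_k,\sqrt k\,u_k^j\rangle$. Then (i) and (iii) hold, and (ii) follows from (3.1). □

## 4 The complexity of vector equilibrium problems

**Theorem 4.1** *Let $m\ge2$, $C$ and $c^0$ be fixed. For all sufficiently small $\varepsilon>0$,*
$$N(\mathcal E_1,\varepsilon)\asymp\varepsilon^{-m},\qquad N(\mathcal E_0,\varepsilon)\asymp\varepsilon^{-(m+1)},$$
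$$N(\mathcal O_1,\varepsilon)\asymp\varepsilon^{-m/2},\qquad N(\mathcal O_0,\varepsilon)\asymp\varepsilon^{-(m+3)/2}.$$
*The upper bounds are attained by deterministic methods whose output has finite range.*

The proof occupies Subsections 4.1 and 4.2.

### 4.1 Upper bounds

*a. Equilibrium problems.* Choose a net in $\Xi$ with mesh a small constant times $\varepsilon$ and with $\lesssim\varepsilon^{-d}$ points. For $\xi\in\Xi$ let $\eta$ be a nearest point of the net. Since $\|F(x)\|\lesssim1$, we can arrange that
$$|\langle F_\xi(x)-F_\eta(x),x-y\rangle|\le\varepsilon/2\qquad(x,y\in K).$$

In the class $\mathcal E_1$, apply Proposition 2.2(iii) with accuracy $\varepsilon/2$ to each $F_\eta$, and let $\hat x(\xi)$ be the point obtained for $\eta$. This takes $\lesssim\varepsilon^{-d-1}$ calls and gives
$$g_\xi(\hat x(\xi))\le\max_{y\in K}\langle F_\xi(\hat x(\xi)),\hat x(\xi)-y\rangle\le\varepsilon.\tag{4.1}$$

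In the class $\mathcal E_0$, apply Proposition 2.2(i) to each $F_\eta$ with $N=\lceil16\varepsilon^{-2}\rceil$, and let $\hat x(\xi)$ be the average of the iterates. This takes $\lesssim\varepsilon^{-d-2}$ calls. By concavity and (2.1),
$$-f_\xi(\hat x(\xi),y)\le-\frac1N\sum_sf_\xi(x_s,y)\le\frac1N\sum_s\langle F_\xi(x_s),x_s-y\rangle\le\varepsilon.\tag{4.2}$$

*b. Optimization problems.* We use a conjugate form of the construction in [6] and [9]. After subtracting one value of $h$, we have $\|h\|\lesssim1$ on $K$. The function
$$\Theta(y)=\max_{\eta\in\Xi}\Big\{\langle\eta,y\rangle-\tfrac12\|\eta\|^2\Big\}$$
has the $1$-Lipschitz gradient $\Pi_\Xi$ and satisfies $\Theta(y+sc^0)=\Theta(y)+s$. For $a\in Y$ the function $\Psi_a(x)=\Theta(h(x)-a)$ is convex, with subgradient $F(x)^T\Pi_\Xi(h(x)-a)$. This subgradient has norm at most $1$, and in the class $\mathcal O_1$ it is Lipschitz with a constant $\lesssim1$. By Proposition 2.2, an $\varepsilon/2$-minimizer $x^a$ of $\Psi_a$ costs $\lesssim\varepsilon^{-2}$ calls in $\mathcal O_0$ and $\lesssim\varepsilon^{-1/2}$ calls in $\mathcal O_1$.

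Compute $x^a$ and $h(x^a)$ for all $a$ in a $\sqrt\varepsilon$-net of a sufficiently large fixed ball of $(c^0)^\perp$. Such a net can be chosen with $\lesssim\varepsilon^{-d/2}$ points. Given $\xi$, let $x_\xi$ minimize $\langle\xi,h\rangle$ on $K$. We can write
$$h(x_\xi)-a=\xi+r+sc^0$$
with $a$ in the net, $\|r\|\le\sqrt\varepsilon$ and $s\in\mathbb R$. Since $\nabla\Theta(\xi)=\xi$,
$$\Psi_a(x_\xi)\le\tfrac12\|\xi\|^2+\langle\xi,r\rangle+s+\tfrac\varepsilon2=\langle\xi,h(x_\xi)-a\rangle-\tfrac12\|\xi\|^2+\tfrac\varepsilon2.$$
On the other hand,
$$\langle\xi,h(x^a)-a\rangle-\tfrac12\|\xi\|^2\le\Psi_a(x^a)\le\Psi_a(x_\xi)+\tfrac\varepsilon2.$$
Thus $g_\xi(x^a)\le\varepsilon$. We take for $\hat x(\xi)$ a computed point with the least value of $\langle\xi,h\rangle$.

### 4.2 Lower bounds

We first explain how a scalar family gives a vector instance. Every affine function on $\Xi$ is the restriction of a linear one. So there are $c^1,\dots,c^d\in Y$ such that the image of $\Xi$ under $t(\xi)=(\langle\xi,c^i\rangle)_{i=1}^d$ contains $[0,1]^d$. Given scalar bifunctions $f_t=f^0+\sum_{i=1}^dt_if^i$, put
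$$f=\sum_{i=0}^df^ic^i.$$
Define $F$, and $h$ where applicable, in the same way. Then $f_\xi=f_{t(\xi)}$. Convexity, concavity, monotonicity and the subgradient inequality hold for $f$ if they hold for all $f_t$.

In the constructions below, the radius of $K$, the norms of the $F_\xi$ and, in the smooth cases, their Lipschitz constants are $\lesssim1$. Rescaling $x$ and $f$ by fixed constants gives the normalization of Section 2, and changes gaps and distances only by fixed factors. We compute before rescaling and write $g_t$ for the gap of $f_t$.

**Proposition 4.1** *Let $(\mathcal P,\kappa)$ be $(\mathcal E_1,1)$ or $(\mathcal O_1,2)$. There is a constant $c>0$ such that for every $k\ge m$ there exist weights $\xi^1,\dots,\xi^M$, with $M\gtrsim k^d$, that have the following property. For any data of Theorem 3.1 with these $k$ and $M$, one can construct an instance in $\mathcal P$ and a linear map $W:X\to Z$, with $\|W\|\lesssim1$, such that*
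$$g_{\xi^j}(x)\le ck^{-\kappa}\quad\Longrightarrow\quad\|Wx-v_j\|\le1/32.\tag{4.3}$$
*Here $X$, $K$ and $W$ do not depend on the value of $A$, and an oracle call can be simulated by four products with $A$.*

**Proof:** Let $J:\mathbb R^M\to Z$ be given by $Je_j=b_j$. In both cases we specify points $t^j\in[0,1]^d$ and choose $\xi^j$ with $t(\xi^j)=t^j$. The map $W$ extracts the component $v$ of $x$.

*a. The class $\mathcal E_1$.* Take the data of Lemma 3.3, and define on $Z\times Z$
$$H(v,v')=(v/k+Av',\ v'/k-Av).$$
As $H-I/k$ is skew-symmetric, $\|H^{-1}\|\le k$. The solution of $H(v,v')=(b,0)$ is $v=k(I+k^2A^2)^{-1}b$, $v'=kAv$. For $b$ in the range of $J$, Theorem 3.1(i) therefore gives
$$\|H^{-1}(b,0)\|^2=k^2\tau\|b\|^2\le\pi k\|b\|^2.\tag{4.4}$$

For $z=(u,v,v')\in U\times Z\times Z$ put
$$\mathcal B_tz=\big(B_tu,\ H(v,v')-(JOu,0)\big),\qquad\bar a=(a,0,0).$$
If $\mathcal B_tz=(r,r')$, then Lemma 3.3(ii) and (4.4) give $\|u\|\le k\|r\|$ and $\|(v,v')\|\le k\|r'\|+\sqrt\pi\,k\|r\|$. Hence $\|\mathcal B_t^{-1}\|\le4k$. By Lemma 3.3(iii) and (4.4), the vector $z^j=\mathcal B_{t^j}^{-1}\bar a$ has $v$-component $v_j$ and satisfies $\|z^j\|^2\le1+\pi$.

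Let $K=\{x=(z,y)\mid\|z\|\le3,\ \|y\|\le1\}$, where $y$ lies in the same space as $z$. For $\tilde x=(\tilde z,\tilde y)$ define
$$f_t(x,\tilde x)=\langle y,\mathcal B_t\tilde z-\bar a\rangle-\langle\tilde y,\mathcal B_tz-\bar a\rangle=\langle F_t(x),\tilde x-x\rangle,$$
where $F_t(x)=(\mathcal B_t^Ty,\ \bar a-\mathcal B_tz)$. This bifunction is skew-symmetric and affine in each variable, and a call requires four products with $A$. Taking $\tilde z=z^j$ and maximizing over $\tilde y$, we obtain
$$g_{t^j}(x)\ge\|\mathcal B_{t^j}z-\bar a\|\ge\frac{\|z-z^j\|}{4k}\ge\frac{\|v-v_j\|}{4k}.$$

*b. The class $\mathcal O_1$.* Let the $t^j$ be the points of $(3/k)\mathbb Z^d\cap[0,1]^d$, and put $\ell_j(w)=\langle t^j,w\rangle-\frac12\|t^j\|^2$. Then
$$\ell_j(t^j)-\ell_i(t^j)=\tfrac12\|t^i-t^j\|^2\ge\frac9{2k^2}\qquad(i\ne j).\tag{4.5}$$
On $\mathbb R^d\times\mathbb R^M$ define $\chi(w,s)=\max_j\{\ell_j(w)-k^{-3/2}s_j\}$. Let $\psi$ be its Moreau envelope with parameter $1$. It is convex, its gradient is $1$-Lipschitz and of norm $\lesssim1$, and $\nabla\psi(\omega+\omega^*)=\omega^*$ whenever $\omega^*\in\partial\chi(\omega)$. On $K=\{(w,v)\mid\|w\|\le2\sqrt d,\ \|v\|\le2\}\subset\mathbb R^d\times Z$ put
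$$h_t(w,v)=\psi(w,J^Tv)+\tfrac12\langle v,(k^{-2}I+A^2)v\rangle-\langle t,w\rangle.$$
A call requires two products with $A$.

At the point $\big(t^j,(\sqrt k\,\tau+k^{-3/2})e_j\big)$ the $j$-th piece of $\chi$ is active. This follows from (4.5), because
$$k^{-3/2}(\sqrt k\,\tau+k^{-3/2})\le(\pi+1)k^{-2}<\tfrac92k^{-2}.$$
Hence $\nabla\psi(2t^j,\sqrt k\,\tau e_j)=(t^j,-k^{-3/2}e_j)$. Moreover,
$$J^Tv_j=\sqrt k\,\tau e_j,\qquad(k^{-2}I+A^2)v_j=k^{-3/2}b_j.$$
So the gradient of $h_{t^j}$ vanishes at $(2t^j,v_j)\in K$. Convexity of $\psi$ now gives $g_{t^j}(w,v)\ge\|v-v_j\|^2/(2k^2)$. □

**Proof of the lower bounds in Theorem 4.1:** Consider a method that makes at most $N\ge1$ calls and succeeds on every instance with probability at least $1/2$.

*a. The classes $\mathcal E_1$ and $\mathcal O_1$.* Take the largest $k$ with $ck^{-\kappa}\ge\varepsilon$, and take $M$ from Proposition 4.1. Apply Theorem 3.1 with $4N$ products and $R=M$, and run the method on the resulting random instance. By (4.3), the vectors $W\hat x(\xi^j)$ satisfy the assumption of Theorem 3.1(ii). For small $\varepsilon$ this yields
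$$N\gtrsim Mk\gtrsim k^m\asymp\varepsilon^{-m/\kappa}.$$

*b. The class $\mathcal E_0$.* Take the data of Lemma 3.3 and independent uniform signs $\sigma_{jl}$, where $j\le M$ and $l\le k^2$. For $u\in U$ and $v\in\mathbb R^{M\times k^2}$ put
$$\phi(u,v)=\max_{j,l}\big\{k^{-1/2}(Ou)_j+\sigma_{jl}v_{jl}\big\}.$$
Let $K$ be the product of the unit balls for $u$, $v$ and $y\in U$. For $x=(u,v,y)$ define
$$f_t(x,\tilde x)=\phi(\tilde u,\tilde v)-\phi(u,v)+\langle y,B_t\tilde u-a\rangle-\langle\tilde y,B_tu-a\rangle.$$
This bifunction is skew-symmetric and concave-convex. As the subgradient of $\phi$ we use the gradient of the piece selected in Lemma 3.2. A call can then be simulated by one query of that lemma.

Let $v^j$ have the entries $-\sigma_{jl}/k$ in row $j$ and zeros elsewhere. Then $\|v^j\|=1$ and $\phi(u^j,v^j)=0$. By Lemma 3.3,
$$k^{-1/2}(Ou)_j\ge k^{-1}-\|B_{t^j}u-a\|.$$
Taking $(\tilde u,\tilde v)=(u^j,v^j)$ and maximizing over $\tilde y$, we find
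$$g_{t^j}(x)\ge\phi(u,v)+\|B_{t^j}u-a\|\ge k^{-1}+\max_l\sigma_{jl}v_{jl}.$$
A point with $g_{t^j}(x)<1/k$ therefore determines all signs in row $j$. A complete solution of this accuracy determines all $Mk^2$ signs. With a suitable $k\asymp\varepsilon^{-1}$, Lemma 3.2 gives $N\gtrsim k^{d+2}\asymp\varepsilon^{-(m+1)}$.

*c. The class $\mathcal O_0$.* Use the $t^j$ and $\ell_j$ of (4.5), and independent uniform signs $\sigma_{jl}$ with $l\le k^4$. For $\|w\|\le\sqrt d$ and $\|v\|\le1$ put
$$h_t(w,v)=\max_{j,l}\{\ell_j(w)+\sigma_{jl}v_{jl}\}-\langle t,w\rangle,$$
with subgradients selected as before. One query of Lemma 3.2 determines both the value and the subgradient.

Let $v^j$ have the entries $-\sigma_{jl}/k^2$ in row $j$ and zeros elsewhere. By (4.5), $h_{t^j}(t^j,v^j)=-\frac12\|t^j\|^2-k^{-2}$. Keeping only row $j$ in the maximum defining $h_{t^j}(w,v)$, we get
$$g_{t^j}(w,v)\ge k^{-2}+\max_l\sigma_{jl}v_{jl}.$$
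With a suitable $k\asymp\varepsilon^{-1/2}$, Lemma 3.2 gives $N\gtrsim Mk^4\gtrsim\varepsilon^{-(m+3)/2}$. This completes the proof of Theorem 4.1. □

**Remark 4.1** The hard instances in $\mathcal E_1$ are bilinear games with vector payoff, for which $F(x)$ determines the whole function $f(x,\cdot)$. The bound $\varepsilon^{-m}$ therefore remains valid if a call also returns $f(x,\cdot)$ and the set $\gamma(x)$.

**Remark 4.2** The concavity assumption can be dropped if the error is measured by the dual gap $\sup_yf_\xi(y,x)$. The order is again $\varepsilon^{-(m+1)}$. Indeed, convexity and monotonicity bound $f_\xi(y,\hat x(\xi))$ by the second expression in (4.2), and the two gaps coincide on the skew-symmetric instances above.

### 4.3 Approximation of the solution set

The smooth exponents also appear in a task whose formulation involves neither weights nor gaps in the output.

**Theorem 4.2** *Let $m\ge2$, $C$ and $c^0$ be fixed. There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$. Consider the instances in which every $F_\xi$ is strongly monotone with modulus $\mu$. A method has to return, with probability at least $1/2$, a finite set within Hausdorff distance $\delta$ of $S$. As $\mu\to0$, the least number of calls that suffices in all dimensions has exact order $\mu^{-m}$ in $\mathcal E_1$ and $\mu^{-m/2}$ in $\mathcal O_1$. The constants may depend on $\delta$.*

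**Proof:** If $g_\xi(x)=0$, then (2.1) gives $\langle F_\xi(y),x-y\rangle\le0$ for all $y\in K$. By Minty's lemma, $x$ is the unique solution $x_\xi$ of the variational inequality for $F_\xi$ on $K$. Conversely, $g_\xi(x_\xi)=0$. Proposition 2.1 and strong monotonicity give
$$S=\{x_\xi\mid\xi\in\Xi\},\qquad\mu\|x_\xi-x_\eta\|\lesssim\|\xi-\eta\|.\tag{4.6}$$

(i) *Upper bounds.* Run the methods of Subsection 4.1 with $\varepsilon=\mu\delta^2/2$. By (4.1) in $\mathcal E_1$, and by strong convexity in $\mathcal O_1$, we have $\frac\mu2\|\hat x(\xi)-x_\xi\|^2\le\varepsilon$ for every $\xi$. So the range of $\hat x$ is a set of the required kind.

(ii) *Lower bounds.* Consider a method with at most $N\ge1$ calls. Replace its output by a maximal subset with pairwise distances greater than $3\delta$. In case of success, every point of $S$ lies within $4\delta$ of this subset. Its elements lie within $\delta$ of points of $S$ that are more than $\delta$ apart. By (4.6), their number is at most some $R\lesssim(\mu\delta)^{-d}$, which does not depend on the dimension. If the subset is larger, truncate it.

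Take the largest $k$ with $ck^{-\kappa}\ge\mu$. Let $f$ be the instance of Proposition 4.1, built from Theorem 3.1 with $4N$ products and this $R$. For $\mu\le1/2$ the instance
$$\tilde f(x,y)=\tfrac12f(x,y)+\tfrac\mu2\big(\|y\|^2-\|x\|^2\big)c^0,\qquad\tilde F_\xi(x)=\tfrac12F_\xi(x)+\mu x,$$
belongs to the same class and has modulus $\mu$. Its solution $\tilde x_j$ for the weight $\xi^j$ satisfies $f_{\xi^j}(\tilde x_j,y)\ge-\mu$ for all $y\in K$. By (4.3), $\|W\tilde x_j-v_j\|\le1/32$.

Since $\|W\|\lesssim1$, we can fix $\delta_0$ so that $4\delta_0\|W\|\le1/32$. Run the method on $\tilde f$. The image of the reduced output under $W$ then satisfies the assumption of Theorem 3.1(ii). For small $\mu$ we conclude that $N\gtrsim Mk\gtrsim\mu^{-m/\kappa}$. □

## References

[1] Altangerel, L.; Boţ, R.I.; Wanka, G., *Variational principles for vector equilibrium problems related to conjugate duality,* Journal of Nonlinear and Convex Analysis 8, 179-196, 2007.

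[2] Altangerel, L.; Wanka, G., *Gap functions for vector equilibrium problems via conjugate duality,* Preprint 2007-26, Fakultät für Mathematik, Technische Universität Chemnitz, 2007.

[3] Ararat, Ç.; Ulus, F.; Umer, M., *Convergence analysis of a norm minimization-based convex vector optimization algorithm,* SIAM Journal on Optimization 34, 2024.

[4] Braun, G.; Guzmán, C.; Pokutta, S., *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory,* IEEE Transactions on Information Theory 63, 4709-4724, 2017.

[5] Braverman, M.; Hazan, E.; Simchowitz, M.; Woodworth, B., *The gradient complexity of linear regression,* Conference on Learning Theory, 2020.

[6] Bronshtein, E.M.; Ivanov, L.D., *The approximation of convex sets by polyhedra,* Siberian Mathematical Journal 16, 852-853, 1975.

[7] Cai, Y.; Oikonomou, A.; Zheng, W., *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion,* International Conference on Machine Learning, 2024.

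[8] Chewi, S.; de Dios Pont, J.; Li, J.; Lu, C.; Narayanan, S., *Query lower bounds for log-concave sampling,* IEEE Symposium on Foundations of Computer Science, 2023.

[9] Dudley, R.M., *Metric entropy of some classes of sets with differentiable boundaries,* Journal of Approximation Theory 10, 227-236, 1974.

[10] Frommer, A.; Glässner, U., *Restarted GMRES for shifted linear systems,* SIAM Journal on Scientific Computing 19, 15-26, 1998.

[11] Giesen, J.; Mueller, J.; Laue, S.; Swiercy, S., *Approximating concavely parameterized optimization problems,* Advances in Neural Information Processing Systems 25, 2012.

[12] Löhne, A.; Rudloff, B.; Ulus, F., *Primal and dual approximation algorithms for convex vector optimization problems,* Journal of Global Optimization 60, 713-736, 2014.

[13] Nemirovsky, A.S., *Information-based complexity of linear operator equations,* Journal of Complexity 8, 153-175, 1992.

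[14] Nemirovsky, A.S.; Yudin, D.B., *Problem complexity and method efficiency in optimization,* Wiley, 1983.

[15] Nesterov, Yu., *Smooth minimization of non-smooth functions,* Mathematical Programming 103, 127-152, 2005.

[16] Nesterov, Yu., *Excessive gap technique in nonsmooth convex minimization,* SIAM Journal on Optimization 16, 235-249, 2005.

[17] Ouyang, Y.; Xu, Y., *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,* Mathematical Programming 185, 1-35, 2021.

[18] Simchowitz, M.; El Alaoui, A.; Recht, B., *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,* ACM Symposium on Theory of Computing, 2018.

[19] Tanino, T., *Conjugate duality in vector optimization,* Journal of Mathematical Analysis and Applications 167, 84-97, 1992.

[20] Yoon, T.; Ryu, E.K., *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm,* International Conference on Machine Learning, 2021.

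[21] Zhang, X.; Chen, L.; Pan, L.; Liu, C.; Yang, J.; Zhang, J., *Optimal high-order methods for solving monotone variational inequalities,* arXiv:2609.23557, 2026.
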